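# The optimal competitive ratio of Euclidean Lipschitz optimization on polytopes has exponent $n-\sqrt{2n}+O(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the number of evaluations needed to minimize a Lipschitz function within $\varepsilon$ with the size of the smallest certificate for that function. The feasible set is a fixed polytope of dimension $n\ge3$, the norm is Euclidean, and the worst case is taken over all functions obeying a given Lipschitz bound. Let
$$\gamma_n=n+\frac32-\min_{k=2,3,\dots}\Big(k+\frac{n+1}{2k}\Big).$$
Every algorithm, even a randomized one, has a ratio of order at least $\varepsilon^{-\lfloor2\gamma_n\rfloor/2}$. The outer approximation method of Yamada, Tanaka and Tanino has a ratio of order at most $\varepsilon^{-\gamma_n}$, up to a power of $\log(1/\varepsilon)$. The two exponents agree in infinitely many dimensions and differ by less than $1/2$ in the others. The main tool is an inequality for families of nonoverlapping simplicial cones with few generators.

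**Keywords:** Global Optimization, Lipschitz Optimization, Outer Approximation Method, Competitive Ratio, Coverings by Balls.

## 1 Introduction

A method of Lipschitz optimization can stop when the function values collected so far prove that its best point is $\varepsilon$-optimal. The evaluated points then form a *certificate*. The smallest certificate measures the work of a best possible algorithm designed for the given function. The *competitive ratio* of a method is the worst ratio between its own number of evaluations and the size of this smallest certificate.

In one variable, Hansen, Jaumard and Lu (1991) proved that the method of Piyavskii (1972) uses at most $4N+1$ evaluations when a best possible algorithm uses $N$. They left the multivariate case open. Bouttier et al. (2020) and Bachoc, Cesari and Gerchinovitz (2021) obtained multivariate upper bounds of order
$$L^n\int_D(f(x)-\min\nolimits_D f+\varepsilon)^{-n}\,dx,$$
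where $D$ is the feasible set and $L$ is the known Lipschitz bound. If the true Lipschitz constant is $\lambda L$, the latter authors also gave a lower bound that matches this integral up to a logarithm and a factor $(1-\lambda)^n$. Zhao (2026) removed the logarithm, improved the factor to order $(1-\lambda)^{n-1}$, and showed that it is best possible for the maximum norm. These lower bounds vanish as $\lambda\to1$, so they leave open the competitive ratio over all $L$-Lipschitz functions. For that class, an elementary estimate gives the upper bound $O(\varepsilon^{-(n-1)})$; see Section 2.

Building on Thach and Tuy (1987), Yamada, Tanaka and Tanino (2008) lift the problem to a hemisphere in $\mathbb R^{n+1}$, where both function values and constraints give linear cuts. They prove that their Algorithm OA converges, but give no rate. We use this linear structure to study the certificates themselves. Put
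$$\kappa_n:=\min_{k=2,3,\dots}\Big(k+\frac{n+1}{2k}\Big)-\frac32,\qquad \gamma_n:=n-\kappa_n=n-\sqrt{2n+2}+\frac32-O(n^{-1/2}). \tag{1}$$
Let $\rho(\varepsilon)$ be the optimal competitive ratio, and let $\rho_{\rm OA}(\varepsilon)$ be that of Algorithm OA. Our main result, Theorem 5.3, states that for the Euclidean norm, every polytope of dimension $n\ge3$ and all small $\varepsilon$,
$$c\,\varepsilon^{-\lfloor2\gamma_n\rfloor/2}\le\rho(\varepsilon)\le\rho_{\rm OA}(\varepsilon)\le C\,\varepsilon^{-\gamma_n}\log^C(1/\varepsilon).$$
The exponent is thus determined exactly whenever $2\gamma_n$ is an integer. This happens infinitely often, and the first cases are as follows.

| $n$ | 3 | 5 | 7 | 9 | 11 | 14 | 17 | 20 | 23 | 27 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma_n$ | 3/2 | 3 | 9/2 | 6 | 15/2 | 10 | 25/2 | 15 | 35/2 | 21 |

In the remaining dimensions we also show that no algorithm has a better exponent than Algorithm OA. Only evaluations are counted, not the cost of computing vertices.

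The lower bound comes from products of about $\sqrt{n/2}$ spheres lying on the sphere in $\mathbb R^{n+1}$. The upper bound rests on a geometric statement: if $N$ balls with centers in a fixed bounded set cover the polytope, then the points covered to depth at most $\delta$ have volume at most $CN\delta^{\kappa_n}\log^C(1/\delta)$.

Section 2 relates certificates to coverings by balls. Section 3 bounds the work of Algorithm OA. Section 4 proves the inequality for simplicial cones, and Section 5 derives the bounds on the competitive ratio.

We write $B(x,t)$ for the closed Euclidean ball, $a_+=\max\{a,0\}$, $d=n+1$ and $[d]=\{1,\dots,d\}$. A set is $t$-separated if its points have mutual distances at least $t$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite. Shannon entropy and mutual information are denoted by $H$ and $I$, and logarithms are natural. The positive constants $c,C$ may change from line to line. They depend only on the data $n,D,r$ of Section 2, and in Section 4 only on $d$.

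## 2 A Lipschitz Optimization Problem and Its Certificates

We study the problem
$$\text{(LOP)}\quad\begin{cases}\text{minimize}& f(x),\\ \text{subject to}& x\in D:=\{x\in\mathbb R^n:\langle\nu_l,x\rangle\le r_l,\ l=1,\dots,m\},\end{cases}$$
where $\|\nu_l\|=1$, under the following assumptions.

(A1) $n\ge3$ and $r_0:=\min_{1\le l\le m}r_l>0$, so that $B(0,r_0)\subset D$.

(A2) $D\subset\operatorname{int}B(0,r)$.

(A3) $f$ belongs to the class $\mathcal F$ of $1$-Lipschitz functions on $B(0,r)$.

Every polytope of dimension $n\geq 3$ satisfies (A1) and (A2) after a translation, for a suitable $r$. A general Lipschitz bound $L$ is reduced to (A3) by dividing $f$ and $\varepsilon$ by $L$. Let $f^*:=\min_Df$ and $0<\varepsilon\le1$.

A finite set $X\subset B(0,r)$ is an *$\varepsilon$-certificate* for $f$ if it contains a point $\hat x\in D$ such that
$$\max_{z\in X}\big(f(z)-\|x-z\|\big)\ge f(\hat x)-\varepsilon\qquad\text{for all }x\in D. \tag{2}$$
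This is the stopping rule of Evtushenko (1971). The left side is the smallest member of $\mathcal F$ that agrees with $f$ on $X$. Hence (2) holds exactly when the values on $X$ prove that $\hat x$ is $\varepsilon$-optimal. Let $N(f,\varepsilon)$ be the least size of an $\varepsilon$-certificate.

An *algorithm with accuracy $\varepsilon$* evaluates $f$ at adaptively chosen points of $B(0,r)$ and returns one of them. It may be randomized. For every $f\in\mathcal F$, the returned point must be feasible and $\varepsilon$-optimal with probability at least $2/3$. If $T(f)$ is its expected number of evaluations, its competitive ratio is
$$\sup_{f\in\mathcal F}\frac{T(f)}{N(f,\varepsilon)}.$$
We denote by $\rho(\varepsilon)$ the infimum of this ratio over all such algorithms.

By a *covering* we mean a family of balls $B(c_i,R_i)$, $i=1,\dots,N$, with centers in $B(0,r)$, whose union contains $D$. Its *depth* and its *shallow set* are
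$$h(x):=\max_i\big(R_i-\|x-c_i\|\big),\qquad E(\delta):=\{x\in D:h(x)\le\delta\}.$$
Taking the supremum over coverings of all sizes, define
$$\Phi(\delta):=\sup\frac{\operatorname{vol}E(\delta)}{N\delta^n}.$$
Clearly $\Phi(\delta)\le\delta^{-n}\operatorname{vol}D$. If $\delta\le1$ and $E(\delta)\ne\emptyset$, then all radii are at most $\bar R:=2r+1$. In this case $E(\delta)$ lies in $N$ shells of width $\delta$, which gives the elementary bound $\Phi(\delta)\le C\delta^{-(n-1)}$.

The next lemma uses the familiar device of hiding a narrow well.

**Lemma 2.1** *We have $\rho(\varepsilon)\ge c\,\Phi(\varepsilon)$.*

*Proof.* Take a covering by $N$ balls with $E(\varepsilon)\neq\emptyset$, and a maximal $5\varepsilon$-separated set $Y\subset E(\varepsilon)$. Then $|Y|\ge c\varepsilon^{-n}\operatorname{vol}E(\varepsilon)$. For $y\in Y$, put
$$f_0(x):=\max\{h(x),3\varepsilon\},\qquad f_y(x):=\min\{f_0(x),\ \varepsilon+\|x-y\|\}.$$
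These functions belong to $\mathcal F$. Since $h(x)\le\varepsilon+\|x-y\|$, we have $f_y\ge h$ everywhere and $f_y=f_0$ outside $B(y,2\varepsilon)$. The minimum of $f_y$ is $f_y(y)=\varepsilon$, and all its $\varepsilon$-optimal points lie in $B(y,\varepsilon)$. Moreover $f_y(c_i)\ge R_i$, so $\{c_1,\dots,c_N,y\}$ satisfies (2) with $\hat x=y$. Thus $N(f_y,\varepsilon)\le N+1$.

Suppose that an algorithm has $T(f_y)\le t$ for all $y\in Y$. By Markov's inequality, its run on $f_y$ visits $B(y,2\varepsilon)$ within $3t$ evaluations with probability at least $1/3$. The same holds for its run on $f_0$, because the two runs agree until the first such visit. The balls $B(y,2\varepsilon)$ are disjoint, so $|Y|/3\le3t$. The competitive ratio is therefore at least $|Y|/(9(N+1))$. □

**Lemma 2.2** *Let $f\in\mathcal F$ and $F:=f-f^*+\varepsilon$. Then*
$$\int_DF^{-n}\,dx\le2^nN(f,\varepsilon)\sum_{j\ge1}\Phi(2^j\varepsilon).$$

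*Proof.* Let $X$ be a smallest certificate. By (2), the balls $B(z,F(z))$ with $z\in X$ and $F(z)\ge0$ form a covering. Its depth satisfies $h\le F$. Hence the set $\{x\in D:2^{j-1}\varepsilon\le F(x)<2^j\varepsilon\}$ has volume at most $|X|(2^j\varepsilon)^n\Phi(2^j\varepsilon)$. Multiply by $(2^{j-1}\varepsilon)^{-n}$ and sum over $j\ge1$. □

## 3 The Outer Approximation Method

### 3.1 Formulation of the Algorithm

Let $\pi:\mathbb R^{n+1}\to\mathbb R^n$ delete the last coordinate. For $\|z\|=r$, let
$$\ell(u,z,\alpha):=\langle z,u\rangle-r^2+\tfrac12\big(f(\pi z)-\alpha\big)_+^2.$$
The following is the algorithm of Yamada, Tanaka and Tanino (2008) with tolerance $\tau>0$. As the subgradient in their constraint cut, we choose the gradient of a most violated constraint.

**Algorithm OA**

**Step 0.** Let $P_0:=[-r,r]^n\times[0,r]$, $z^0:=(0,\dots,0,r)$, $x^0:=0$, $\alpha_1:=f(0)$ and $k:=1$. No constraint is marked.

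**Step 1.** Let $P_k$ consist of all $u\in P_0$ such that $\ell(u,z^i,\alpha_k)\le0$ for $0\le i<k$ and $\pi u$ satisfies the marked constraints. Choose a vertex $v^k$ of $P_k$ of largest norm. If $\|v^k\|\le r+\tau$, return a feasible $x^i$ with $f(x^i)=\alpha_k$.

**Step 2.** Put $z^k:=rv^k/\|v^k\|$ and $x^k:=\pi z^k$, and evaluate $f(x^k)$. If $x^k\in D$, put $\alpha_{k+1}:=\min\{\alpha_k,f(x^k)\}$. Otherwise put $\alpha_{k+1}:=\alpha_k$ and mark a constraint most violated by $x^k$. Increase $k$ by one and go to Step 1.

### 3.2 The Number of Evaluations

We first relate the tolerance to the error. Let
$$\eta:=\min_{x\in D}\sqrt{r^2-\|x\|^2}>0,\qquad c_0:=\frac{r_0^2\eta}{8r^4}.$$

**Lemma 3.1** *At every iteration, $P_k\neq\emptyset$ and $\|v^k\|-r\ge c_0(\alpha_k-f^*)^2$.*

*Proof.* Put $\Delta:=\alpha_k-f^*\in[0,r]$ and $a:=r_0/(2r)\le1/2$. Let $x^*$ solve (LOP), and put $x:=(1-\Delta/(2r))x^*$. Then $f(x)\le\alpha_k-\Delta/2$ and $B(x,a\Delta)\subset D$.

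Let $u:=(x,\sqrt{r^2-\|x\|^2})$ and $t_i:=(f(x^i)-\alpha_k)_+$ for $i<k$. If $f(x^i)\ge\alpha_k$, then $\|u-z^i\|\ge t_i+\Delta/2$. Otherwise $x^i\notin D$ and $t_i=0$, so $\|u-z^i\|\ge a\Delta$. In both cases,
$$\ell(u,z^i,\alpha_k)=\tfrac12\big(t_i^2-\|u-z^i\|^2\big)\le-\tfrac12a^2\Delta^2.$$
Obtain $u'$ from $u$ by adding $a^2\Delta^2/(2r)$ to the last coordinate. Then $\ell(u',z^i,\alpha_k)\le0$ for all $i<k$, and the case $i=0$ gives $u'_{n+1}\le r$. Since $\pi u'\in D$, we have $u'\in P_k$. Finally, $\|v^k\|\ge\|u'\|\ge\langle u',u\rangle/r\ge r+c_0\Delta^2$. □

From now on we take $\tau:=c_0\varepsilon^2$. By Lemma 3.1, the returned point is then $\varepsilon$-optimal. Let $\rho_{\rm OA}(\varepsilon)$ be the resulting competitive ratio. The next lemma establishes for Algorithm OA the integral bound known for other methods from Bachoc, Cesari and Gerchinovitz (2021).

**Lemma 3.2** *Algorithm OA stops after at most $C\int_DF^{-n}dx$ evaluations, where $F=f-f^*+\varepsilon$.*

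*Proof.* Suppose that the algorithm does not stop at iteration $k$, and put $\mu:=\|v^k\|/r\in(1,\sqrt{n+1}]$. Since $x^k=\pi v^k/\mu$ and $0\in D$, the point $x^k$ satisfies all marked constraints. Hence at most $m$ evaluated points are infeasible.

For $i<k$, the inequality $\ell(v^k,z^i,\alpha_k)\le0$ is equivalent to
$$\mu\|z^k-z^i\|^2\ge2r(\|v^k\|-r)+(f(x^i)-\alpha_k)_+^2.$$
Lemma 3.1 and the failure of the stopping test give $\|v^k\|-r\ge c_0\max\{\varepsilon,\alpha_k-f^*\}^2$. Therefore $\|z^k-z^i\|\ge cF(x^i)$.

By (A2), the lifting of $D$ to the hemisphere is Lipschitz. Also $F(x^k)\le F(x^i)+\|x^k-x^i\|$. So there is a constant $c_1\le1/\bar R$ such that any two feasible iterates satisfy
$$\|x^k-x^i\|>c_1\big(F(x^i)+F(x^k)\big).$$
The sets $D\cap B(x^i,c_1F(x^i))$ for feasible $x^i$ are thus disjoint. By convexity of $D$, each has volume at least $cF(x^i)^n$, and $F\le2F(x^i)$ on it. Each therefore contributes at least $c$ to $\int_DF^{-n}$. The $m$ infeasible evaluations are absorbed in the constant, since $\int_DF^{-n}\ge\bar R^{-n}\operatorname{vol}D$. □

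**Theorem 3.1** *Under* (A1)–(A3),
$$c\,\Phi(\varepsilon)\le\rho(\varepsilon)\le\rho_{\rm OA}(\varepsilon)\le C\sum_{j\ge1}\Phi(2^j\varepsilon).$$
*In particular, if $\rho(\varepsilon)=O(\varepsilon^{-\gamma})$ as $\varepsilon\to0$ for some $\gamma>0$, then $\rho_{\rm OA}(\varepsilon)=O(\varepsilon^{-\gamma})$.*

*Proof.* The inequalities follow from Lemmas 2.1, 2.2 and 3.2. For the last statement, use $\Phi(\delta)\le C\rho(\delta)$ for small $\delta$ and $\Phi(\delta)\le\delta^{-n}\operatorname{vol}D$ for the other $\delta$. Both parts of the sum are bounded by geometric series. □

## 4 An Inequality for Simplicial Cones

For a nonsingular $d\times d$ matrix $A$, let $k_A(t)$ be the number of its singular values that are at least $t$. Define
$$\chi(0)=\chi(1):=\frac{3d}4-1,\qquad\chi(k):=\frac dk-1\quad(2\le k\le d),$$
$$w(A):=|\det A|\exp\Big(\int_0^1\chi(k_A(t))\,\frac{dt}t\Big).$$
The function $\chi$ is nonincreasing and $\chi(d)=0$, so the integral is finite.

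In this section, $V\subset\mathbb R^d$ is a set of $N$ vectors of norm at most $1$, and $0<\xi\le1/3$. We consider a family $\mathcal A$ of $d\times d$ matrices with the following properties.

(B1) Every $A\in\mathcal A$ has its columns in $V$ and satisfies $|\det A|\ge\xi$.

(B2) The cones $A\mathbb R^d_+$, $A\in\mathcal A$, have pairwise disjoint interiors.

We shall show that the total weight $\sum w(A)$ is at most $N$, up to logarithmic factors. The proof attaches to each cone a sequence of labels. Disjointness forces the labels to have large entropy, while each label is nearly determined by certain subsets of the columns.

We scale the columns so that these subsets use all columns equally often. This is a piecewise linear version of the scaling of Barthe (1998) and Forster (2002). We also use conditionally independent copies, as in Zhang and Yeung (1998).

### 4.1 Labels

Let $a_1,\dots,a_d$ be the columns of $A$. For $S\subset[d]$, let $|A_S|$ be the $|S|$-dimensional volume of the parallelepiped spanned by $(a_j)_{j\in S}$, with $|A_\emptyset|=1$. By (B1), $\xi\le|A_S|\le1$.

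Divide $\mathcal A$ into classes according to the integers $\omega(S):=\lfloor\log|A_S|\rfloor$, $S\subset[d]$. There are at most $(2+\log(1/\xi))^{2^d}$ classes. Fix a nonempty class $\mathcal C$. For $s\in\mathbb R^d$, put
$$s(S):=\sum_{j\in S}s_j,\qquad\Omega(s):=\max_{S\subset[d]}\big(\omega(S)+s(S)\big).$$
A set attaining the maximum is called *active* at $s$.

For $A\in\mathcal C$, let $b_j:=e^{s_j}a_j$ and $M:=\mathrm{Id}+\sum_jb_jb_j^\top$. The Cauchy–Binet formula gives $\det M=\sum_Se^{2s(S)}|A_S|^2$. Hence
$$e^{2\Omega(s)}\le\det M\le Ce^{2\Omega(s)}. \tag{3}$$

We give the positive definite matrices the metric
$$\operatorname{dist}(M,M'):=\min\{t\ge0:2^{-t}M\preceq M'\preceq2^tM\}$$
and fix a maximal $1$-separated set $\mathcal N$. Congruences act transitively by isometries, and closed balls are compact. So the number of points of $\mathcal N$ in a ball is bounded in terms of its radius and $d$.

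By a fixed rule, assign to $M$ a matrix $\hat M\in\mathcal N$ at distance at most $1$. Since $b_jb_j^\top\preceq 2\hat M$, the vectors $\hat M^{-1/2}b_j$ have norm at most $\sqrt2$. Partition $\mathbb R^d$ into half-open cubes of side $\zeta$, where $\zeta=\zeta(d)>0$ will be chosen in Lemma 4.2. The *label* $W_s$ of $A$ consists of $\hat M$ and, for each $j$, the cube containing $\hat M^{-1/2}b_j$.

Now let $A$ be uniformly distributed on $\mathcal C$, so that $a_j$ and $W_s$ are random variables. Put
$$\mu:=\log|\mathcal C|+\omega([d]).$$

**Lemma 4.1** *For every $s\in\mathbb R^d$, we have $H(W_s)\ge\mu+s([d])-\Omega(s)-C$.*

*Proof.* Consider the matrices of $\mathcal C$ with a given label. Their parallelepipeds $\sum_j[0,1]b_j$ have disjoint interiors by (B2), and each has volume at least $e^{s([d])+\omega([d])}$. They all lie in $\hat M^{1/2}B(0,d\sqrt2)$, whose volume is at most $Ce^{\Omega(s)}$ by (3). Hence
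$$H(A\mid W_s)\le\Omega(s)-s([d])-\omega([d])+C.$$
The assertion follows from $H(W_s)=\log|\mathcal C|-H(A\mid W_s)$. □

**Lemma 4.2** *Let $S$ be active at $s$, and let $Z$ be any function of $A$. Then*
$$H(W_s\mid Z)\le\sum_{j\in S}I(a_j;W_s\mid Z)+C.$$

*Proof.* Let $a'=(a'_j)_{j\in S}$ be a family of vectors. Call a value of $W_s$ *compatible* with $a'$ if, for each $j\in S$, some matrix of $\mathcal C$ with this label has $j$th column $a'_j$. The matrix may depend on $j$. We claim that at most $C$ labels are compatible with $a'$.

Take a compatible label and any matrix with this label. Put $M_S:=\mathrm{Id}+\sum_{j\in S}b_jb_j^\top$. Then $M_S\preceq M$. Because $S$ is active,
$$\det M_S\ge e^{2s(S)}|A_S|^2\ge e^{2\Omega(s)}\ge c\det M.$$
Thus the eigenvalues of $M^{-1/2}M_SM^{-1/2}$ are at most $1$ and have product at least $c$. It follows that
$$c\,\mathrm{Id}\preceq\hat M^{-1/2}M_S\hat M^{-1/2}\preceq2\,\mathrm{Id},$$
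where $c$ does not depend on $\zeta$.

Put $M':=\mathrm{Id}+\sum_{j\in S}e^{2s_j}a'_j(a'_j)^\top$. For $j\in S$, the vectors $\hat M^{-1/2}e^{s_j}a'_j$ and $\hat M^{-1/2}b_j$ lie in the same cube and have norm at most $\sqrt2$. Hence
$$\|\hat M^{-1/2}(M'-M_S)\hat M^{-1/2}\|\le C\zeta.$$
We fix $\zeta$ so small that this is at most $c/2$. Then $\operatorname{dist}(\hat M,M')\le C$. Since $M'$ depends only on $a'$ and $s$, there are at most $C$ choices of $\hat M$. For each there are at most $C$ choices of the cubes, which proves the claim.

Now draw the $a'_j$, $j\in S$, conditionally independently given $(W_s,Z)$, each with the conditional law of $a_j$. The label $W_s$ is compatible with $a'$, so $H(W_s\mid a',Z)\le C$. By subadditivity of entropy and conditional independence,
$$\begin{aligned}H(W_s\mid Z)-C&\le I(a';W_s\mid Z)=H(a'\mid Z)-H(a'\mid W_s,Z)\\&\le\sum_{j\in S}\big(H(a_j\mid Z)-H(a_j\mid W_s,Z)\big).\end{aligned}$$
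This is the required inequality. □

### 4.2 The Total Weight

**Theorem 4.1** *Under* (B1) *and* (B2),
$$\sum_{A\in\mathcal A}w(A)\le CN\log^C(1/\xi).$$

*Proof.* It suffices to prove that $|\mathcal C|\,w(A)\le CN$ for every class $\mathcal C$ and every $A\in\mathcal C$. For $0\le\theta\le1$, define
$$\Lambda(\theta):=\max_{s\in\mathbb R^d}\big(\theta\,s([d])-\Omega(s)\big).$$
Let $\mathbf 1_S$ be the indicator vector of $S$. By linear programming duality, the maximum is attained, and it equals the height at $(\theta,\dots,\theta)$ of the lower convex hull of the $2^d$ points $(\mathbf 1_S,-\omega(S))$. So $\Lambda$ is convex and piecewise linear, with at most $C$ pieces. Since $\omega\le0$ and $\omega(\emptyset)=0$, we have $\Lambda\ge0$ and $\Lambda(0)=0$.

Choose $1/d=\theta_0<\dots<\theta_q=1$, with $q\le C$, so that $\Lambda$ is affine on each $[\theta_{i-1},\theta_i]$. Let $s^i$ be a maximizer for an interior point of this interval. The affine function $\theta\mapsto\theta s^i([d])-\Omega(s^i)$ lies below $\Lambda$ and touches it at that point. Hence it equals $\Lambda$ on the whole interval. In particular,
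$$(\theta_{i-1},\dots,\theta_{i-1})\in\partial\Omega(s^i)=\operatorname{conv}\{\mathbf 1_S:S\text{ is active at }s^i\}, \tag{4}$$
$$s^i([d])-\Omega(s^i)=\Lambda(\theta)+(1-\theta)\Lambda'(\theta)\qquad(\theta_{i-1}<\theta<\theta_i). \tag{5}$$
For $i=q$, the quantity in (5) equals $\Lambda(1)$.

Let $Z_i:=(W_{s^1},\dots,W_{s^i})$ and $H_i:=H(Z_i)$, where $Z_0$ is constant and $H_0=0$. Apply Lemma 4.2 with $s=s^i$ and $Z=Z_{i-1}$, and average over the active sets according to (4). This gives
$$H_i-H_{i-1}\le\theta_{i-1}\sum_{j=1}^dI(a_j;W_{s^i}\mid Z_{i-1})+C.$$
By the chain rule, $\sum_iI(a_j;W_{s^i}\mid Z_{i-1})\le H(a_j)\le\log N$ for each $j$. Therefore
$$d\log N+C\ge\sum_{i=1}^q\frac{H_i-H_{i-1}}{\theta_{i-1}}=\sum_{i=1}^qH_i\Big(\frac1{\theta_{i-1}}-\frac1{\theta_i}\Big)+H_q.$$
The coefficients on the right are positive and have sum $d$. We use $H_i\ge H(W_{s^i})$, Lemma 4.1 and (5), and then integrate by parts:
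$$\begin{aligned}d(\log N-\mu)+C&\ge\int_{1/d}^1\frac{\Lambda(\theta)+(1-\theta)\Lambda'(\theta)}{\theta^2}\,d\theta+\Lambda(1)\\&=\int_{1/d}^1\frac{2\Lambda(\theta)}{\theta^3}\,d\theta-(d^2-d)\Lambda(1/d)+\Lambda(1).\end{aligned}$$
Convexity and $\Lambda(0)=0$ give $\Lambda(\theta)\ge\theta d\,\Lambda(1/d)$ for $\theta\ge1/d$. So the part of the last integral over $[1/d,2/d]$ is at least $d^2\Lambda(1/d)$. Since $\Lambda(1/d)\ge0$, we obtain
$$d(\log N-\mu)+C\ge\int_{2/d}^1\frac{2\Lambda(\theta)}{\theta^3}\,d\theta+\Lambda(1). \tag{6}$$

Fix $A\in\mathcal C$ and $0<u\le1$, and take $s_j=\log(1/u)$ for all $j$. The singular values of $A$ are at most $\sqrt d$, so (3) gives
$$\Omega(s)\le\tfrac12\log\det(\mathrm{Id}+u^{-2}AA^\top)\le\int_u^1k_A(t)\,\frac{dt}t+C.$$
Thus $\Lambda(\theta)\ge\int_u^1(\theta d-k_A(t))\,dt/t-C$. Because $k_A$ is nonincreasing, optimizing over $u$ yields
$$\Lambda(\theta)\ge\int_0^1(\theta d-k_A(t))_+\,\frac{dt}t-C. \tag{7}$$
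Direct integration shows that
$$\int_{2/d}^1\frac{2(\theta d-k)_+}{\theta^3}\,d\theta+(d-k)=\begin{cases}d^2/k-d,&2\le k\le d,\\3d^2/4-d,&k=1,\\d^2-d,&k=0.\end{cases}$$
In each case the value is at least $d\chi(k)$. Substituting (7) into (6) and interchanging the integrals, we get
$$\log N+C\ge\mu+\int_0^1\chi(k_A(t))\,\frac{dt}t\ge\log\big(|\mathcal C|\,w(A)\big)-1.$$
Hence $|\mathcal C|\,w(A)\le CN$. □

## 5 The Competitive Ratio

### 5.1 The Volume of the Shallow Set

Fix a covering by $N$ balls and a small $\delta>0$, and suppose that $E:=E(\delta)$ is not empty. Put $\sigma:=\sqrt{2\bar R\delta}$. We assume $\sigma\le1/3$. As in the theory of power diagrams (Aurenhammer (1987)), we linearize the balls by setting
$$p(x):=\max_i\big(R_i^2-\|x-c_i\|^2\big),\qquad\varphi(x):=\tfrac12\big(p(x)+\|x\|^2\big).$$
Then $\varphi$ is convex and piecewise linear, and
$$0\le p\le\bar R^2\ \text{ on }D,\qquad p\le\sigma^2\ \text{ on }E. \tag{8}$$

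Balls and constraints can now be treated together. For $j\le N$, put $\iota_j:=1$ and $\beta_j:=(\|c_j\|^2-R_j^2)/2$. For $j=N+l$, put $\iota_j:=0$, $c_j:=\nu_l$ and $\beta_j:=r_l$. Let $a_j:=(\iota_j,c_j)\in\mathbb R^d$. These vectors span $\mathbb R^d$ and satisfy $1\le\|a_j\|\le C$. By linear programming duality, for every $y\in\mathbb R^n$,
$$\psi(y):=\max_{x\in D}\big(\langle x,y\rangle-\varphi(x)\big)=\min\Big\{\sum_j\lambda_j\beta_j:\ \lambda\ge0,\ \sum_j\lambda_ja_j=(1,y)\Big\}. \tag{9}$$

We use the basis decomposition theorem of Walkup and Wets (1969). It concerns a linear program in standard form, with a constraint matrix of full row rank and a finite optimal value for some right-hand side. It states that the feasible right-hand sides can be divided into simplicial cones with disjoint interiors, each generated by a basis that is optimal throughout that cone. We fix such a family of cones for (9).

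For $x\in E$, define
$$g_x(y):=\varphi(x)+\psi(y)-\langle x,y\rangle,$$
$$K_x:=\{z:g_x(x+z)\le\sigma^2,\ g_x(x-z)\le\sigma^2\},\qquad U_x:=x+\tfrac12K_x.$$
The function $g_x$ is convex and nonnegative, so $K_x$ is closed, convex and symmetric. The sets $U_x$ are variants of the regions of Macbeath (1952). We shall bound $E$ locally by the polar of $K_x$, in the spirit of Arya, da Fonseca and Mount (2012).

**Lemma 5.1** *Let $x,x'\in E$. Then the following hold.*

(a) $B(0,\sigma)\subset K_x\subset B(0,C)$.

(b) *Every $z\in K_x$ satisfies* $\langle x'-x,z\rangle\le\frac12(3\sigma^2+\|x'-x\|^2)$.

(c) *If $\|x'-x\|\ge2\sigma$, then $U_x\cap U_{x'}=\emptyset$.*

(d) *If $y\in U_x$ and $\lambda$ is optimal in* (9), *then $u_j:=\lambda_j(c_j-\iota_jy)\in4K_x$ for every $j$.*

*Proof.* (a) By (8), $\psi(y)\le\|y\|^2/2$, and hence
$$g_x(y)\le\tfrac12\big(\sigma^2+\|y-x\|^2\big). \tag{10}$$
This gives the first inclusion. Since $B(0,r_0)\subset D$, we have $\psi(y)\ge r_0\|y\|-C$. Thus $g_x(x+z)+g_x(x-z)\ge2r_0\|z\|-C$, which gives the second inclusion.

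(b) By (8),
$$\begin{aligned}0\le g_{x'}(x+z)&=g_x(x+z)+\varphi(x')-\varphi(x)-\langle x'-x,x+z\rangle\\&\le\tfrac32\sigma^2+\tfrac12\|x'-x\|^2-\langle x'-x,z\rangle.\end{aligned}$$

(c) Suppose that $x+z/2=x'+z'/2$ with $z\in K_x$ and $z'\in K_{x'}$. By (b),
$$\|x'-x\|^2=\tfrac12\langle x'-x,z\rangle+\tfrac12\langle x-x',z'\rangle\le\tfrac12\big(3\sigma^2+\|x'-x\|^2\big).$$
Hence $\|x'-x\|\le\sqrt3\,\sigma$.

(d) By (9), $g_x(y)$ is the minimum of
$$\sum_i\lambda_i\big(\beta_i+\iota_i\varphi(x)-\langle c_i,x\rangle\big)$$
over all nonnegative representations $(1,y)=\sum_i\lambda_ia_i$. Every bracket is nonnegative. Since $0\le\lambda_j\iota_j\le1$, the identity
$$(1,y\pm u_j)=(1\mp\lambda_j\iota_j)(1,y)\pm\lambda_ja_j$$
represents its left side with coefficients between $0$ and $2\lambda_i$. Therefore $g_x(y\pm u_j)\le2g_x(y)\le2\sigma^2$.

Also $g_x(2x-y)\le\sigma^2$, so convexity gives $g_x(x\pm u_j/2)\le3\sigma^2/2$. By (10), $g_x(x)\le\sigma^2/2$. A second use of convexity gives $g_x(x\pm u_j/4)\le\sigma^2$. □

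By John's theorem, there is a centered ellipsoid $\mathcal E_x$ with $n^{-1/2}\mathcal E_x\subset K_x\subset\mathcal E_x$. Let $b_1\ge\dots\ge b_n$ be the lengths of its semiaxes. They depend on $x$ and lie in $[\sigma,C]$.

Let $E'$ consist of the points of $E$ that lie in no ball of the covering of radius at most $8\sqrt n\,\sigma$. The part of $E$ inside any one ball lies in a shell of width $\delta$. Hence
$$\operatorname{vol}(E\setminus E')\le CN\sigma^{n-1}\delta\le CN\delta^{(n+1)/2}. \tag{11}$$

**Lemma 5.2** *For every $x\in E$,*
$$\operatorname{vol}\big(E'\cap B(x,2\sigma)\big)\le C\log(1/\delta)\,b_1\prod_{i=1}^n\Big(\frac\sigma{b_i}\Big)^2\operatorname{vol}U_x.$$

*Proof.* Use orthonormal coordinates along the axes of $\mathcal E_x$. By Lemma 5.1(b), the set $E\cap B(x,2\sigma)$ lies in a coordinate box with sides $C\delta/b_i$.

At almost every $x'\in E'$, the function $p$ is differentiable. Let the ball $B(c_j,R_j)$ attain the maximum in $p(x')$. It contains $x'$, so $R_j>8\sqrt n\,\sigma\ge2\delta$. Since $h(x')\le\delta$, we have
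$$\|\nabla p(x')\|=2\|x'-c_j\|\ge R_j,\qquad p(x')+\delta^2\le3R_j\delta.$$
Consequently, some coordinate $l$ satisfies
$$|\partial_lp(x')|>8\sigma,\qquad p(x')+\delta^2\le3\sqrt n\,\delta\,|\partial_lp(x')|. \tag{12}$$

Restrict $p$ to a chord of $D\cap B(x,2\sigma)$ parallel to the $l$th axis, parametrized by arc length $t$. The chord has length at most $4\sigma$, and $p(t)+t^2$ is convex. So if $p'(t_0)>8\sigma$, then $p$ is increasing from $t_0$ to the end of the chord. Thus the points satisfying (12) with a positive derivative lie in one interval on which $p$ increases. By (8) and (12), their measure is at most
$$3\sqrt n\,\delta\int\frac{p'(t)}{p(t)+\delta^2}\,dt\le C\delta\log(1/\delta),$$
where the integral is over that interval. Negative derivatives are handled by reversing $t$.

By Fubini's theorem,
$$\operatorname{vol}\big(E'\cap B(x,2\sigma)\big)\le C\delta\log(1/\delta)\sum_{l=1}^n\prod_{i\ne l}\frac\delta{b_i}\le C\log(1/\delta)\frac{b_1\delta^n}{b_1\cdots b_n}.$$
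The assertion follows from $\delta\le\sigma^2$ and $\operatorname{vol}U_x\ge c\,b_1\cdots b_n$. □

**Theorem 5.1** *Assume* (A1) *and* (A2). *There is $\delta_0=\delta_0(n,D,r)>0$ such that every covering by $N$ balls satisfies*
$$\operatorname{vol}E(\delta)\le CN\delta^{\kappa_n}\log^C(1/\delta)\qquad(0<\delta\le\delta_0).$$
*Equivalently, $\Phi(\delta)\le C\delta^{-\gamma_n}\log^C(1/\delta)$ for these $\delta$.*

*Proof.* Taking $k=2$ in (1) gives
$$2\kappa_n\le d/2+1\le3d/4, \tag{13}$$
where we used $d\ge4$. In particular $\kappa_n\le(n+1)/2\le n$. By (11), it suffices to bound $\operatorname{vol}E'$. We may also assume $N\le\delta^{-n}$, since otherwise the assertion is trivial.

Let $Y$ be a maximal $2\sigma$-separated subset of $E$. The balls $B(x,2\sigma)$, $x\in Y$, cover $E$. By Lemma 5.1(c), the sets $U_x$, $x\in Y$, are disjoint. Let $U$ be their union.

*Matrices associated with points of $U$.* For almost every $y\in U_x$, the vector $(1,y)$ lies in the interior of exactly one cone of the basis decomposition. Fix an order of the generators of each cone, and write $(1,y)=\sum_{i=1}^d\lambda_{j_i}a_{j_i}$ with positive coefficients. By Lemma 5.1(d),
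$$\lambda_{j_i}a_{j_i}=\lambda_{j_i}\iota_{j_i}(1,y)+(0,u_{j_i}),\qquad u_{j_i}\in4\mathcal E_x.$$
These vectors have norm at most a constant $C_1$, which we take to be at least $4\sqrt d$. The matrix with these columns is the sum of a matrix of rank at most one and a matrix with columns in $\{0\}\times4\mathcal E_x$. So its $(i+1)$st largest singular value is at most $4\sqrt d\,b_i$.

Let $\hat\lambda_i$ be the integer power of $2$ with $\hat\lambda_i\le\lambda_{j_i}/C_1<2\hat\lambda_i$, and put
$$A(y):=(\hat\lambda_1a_{j_1},\dots,\hat\lambda_da_{j_d}).$$
The columns of $A(y)$ have norm at most $1$, and so $\hat\lambda_i\le1$. The $(i+1)$st singular value of $A(y)$ is at most $b_i$. Hence
$$k_{A(y)}(t)\le k(t):=1+\#\{i:b_i\ge t\}. \tag{14}$$
Define
$$J(y):=\exp\Big(\int_\sigma^1\chi(k_{A(y)}(t))\,\frac{dt}t\Big).$$

*The local estimate.* Since $\sigma\le b_i\le C$,
$$b_1\prod_{i=1}^n\Big(\frac\sigma{b_i}\Big)^2\le C\exp\Big(-\int_\sigma^1\big(\mathbf 1_{\{k(t)=1\}}+2(k(t)-1)\big)\frac{dt}t\Big).$$
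For every $k\in[d]$, we have
$$\mathbf 1_{\{k=1\}}+2(k-1)+\chi(k)\ge2\kappa_n.$$
Indeed, for $k\ge2$ the left side is $2k-3+d/k$, and (1) applies. For $k=1$ it is $3d/4$, and (13) applies. As $\chi$ is nonincreasing, (14) now shows that
$$b_1\prod_i(\sigma/b_i)^2\le C\sigma^{2\kappa_n}J(y)\qquad\text{for almost every }y\in U_x.$$
Applying Lemma 5.2 and summing over $x\in Y$, we obtain
$$\operatorname{vol}E'\le C\delta^{\kappa_n}\log(1/\delta)\int_UJ(y)\,dy. \tag{15}$$

*The integral of $J$.* Divide $U$ into parts according to the cone and the vector $\hat\lambda$. On each part, $A(y)$ is a fixed matrix $A$. The pyramid with apex $0$ over the corresponding points $(1,y)$ lies in $A[0,2C_1]^d$. So the part has volume at most $C|\det A|$. Since $0\le\chi\le d$, its contribution to $\int_UJ$ is at most
$$C\min\{w(A),\ \sigma^{-d}|\det A|\}.$$

Put $\xi:=(\sigma/(N+m))^{2d}$, so that $\log(1/\xi)\le C\log(1/\delta)$. There are at most $(N+m)^d$ cones, and $|\det A|\le C\prod_i\hat\lambda_i$. Hence the parts with $|\det A|<\xi$ contribute at most
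$$C\sigma^{-d}(N+m)^d\xi^{1/2}\sum_{\hat\lambda}\prod_i\hat\lambda_i^{1/2}\le C.$$
Here the sum runs over $\{1,\frac12,\frac14,\dots\}^d$.

In the other parts, $\hat\lambda_i\ge c\xi$ for every $i$. This leaves at most $C\log^d(1/\xi)$ vectors $\hat\lambda$. For a fixed $\hat\lambda$, the matrices that occur satisfy (B1) and (B2), with a set of at most $d(N+m)$ columns. Theorem 4.1 therefore gives $\int_UJ\le CN\log^C(1/\delta)$. Together with (11) and (15), this proves the theorem. □

### 5.2 Products of Spheres

We next construct coverings with large shallow sets. The construction balances the number of factors in a product against their dimensions. A similar balance occurs in the bounds of Amenta, Attali and Devillers (2012) for Delaunay triangulations.

**Theorem 5.2** *Assume* (A1) *and* (A2). *Let $2\le k\le d$ and $q:=\lceil d/k\rceil$. For all sufficiently small $\delta>0$,*
$$\Phi(\delta)\ge c\,\delta^{-(n+3/2-k-q/2)}.$$

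*Proof.* Split $\mathbb R^d$ into orthogonal subspaces $L_1,\dots,L_k$ of dimensions between $1$ and $q$. Write $u_i$ for the component of $u$ in $L_i$. Put $\vartheta:=k^{-1/2}<1$ and
$$\Sigma:=\{u:\|u_1\|=\dots=\|u_k\|=\vartheta\}.$$
This is a smooth submanifold of the unit sphere, of codimension $k-1$ in that sphere.

Fix $u^0\in\Sigma$, identify $\mathbb R^n$ with $(u^0)^\perp$, and consider the inverse stereographic projection
$$G(x):=\frac{2x+(1-\|x\|^2)u^0}{1+\|x\|^2}.$$
The manifold $\Gamma:=G^{-1}(\Sigma)$ contains $0$ and has codimension $k-1$ in $\mathbb R^n$.

For a unit vector $v$ with $v_0:=\langle v,u^0\rangle\ge0$, put
$$c_v:=\frac{v-v_0u^0}{v_0+\vartheta},\qquad R_v:=\frac{\sqrt{1-\vartheta^2}}{v_0+\vartheta}.$$
Then $\|c_v\|\le C$ and $c\le R_v\le C$. Expanding both sides shows that
$$(1+\|x\|^2)\big(\langle G(x),v\rangle-\vartheta\big)=(v_0+\vartheta)\big(R_v^2-\|x-c_v\|^2\big). \tag{16}$$

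For small $t>0$ and each $i$, choose a maximal $\sqrt t$-separated subset of $\{v\in L_i:\|v\|=1,\ v_0\ge0\}$. Let $V$ be the union of these sets. Then $|V|\le Ct^{-(q-1)/2}$.

Fix $a>0$ such that $\|G(x)-u^0\|<\vartheta$ on $B(0,3a)$. Let $x$ lie in this ball, and put $u=G(x)$. Some $i$ satisfies $\|u_i\|\ge\vartheta$. Moreover,
$$\langle u_i,u^0\rangle=\vartheta^2+\langle u_i-u_i^0,u_i^0\rangle>0.$$
Hence some $v\in V\cap L_i$ lies within $\sqrt t$ of $u_i/\|u_i\|$, and it satisfies $\langle u,v\rangle\ge\vartheta-t$. By (16), $\|x-c_v\|\le R_v+C_2t$ for a constant $C_2$. So the balls $B(c_v,R_v+C_2t)$, $v\in V$, cover $B(0,3a)$.

On the other hand, if $x\in\Gamma$, then $\langle G(x),v\rangle\le\vartheta$ for every $v\in V$. By (16), $\|x-c_v\|\ge R_v$. Thus our balls have depth at most $(C_2+1)t$ on the $t$-neighborhood of $\Gamma\cap B(0,a)$. For small $t$, this neighborhood lies in $B(0,2a)$ and has volume at least $ct^{k-1}$.

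Now shrink the whole configuration about $0$ by a fixed factor $\lambda\le1$, chosen so that $B(0,3\lambda a)$ and all the centers $\lambda c_v$ lie in $D$. Cover $D\setminus B(0,3\lambda a)$ by at most $C$ further balls of radius $\lambda a$ centered in that set. They do not meet $B(0,2\lambda a)$.

With $t:=\delta/(C_2+1)$, we obtain a covering of $D$ with
$$N\le C\delta^{-(q-1)/2},\qquad\operatorname{vol}E(\delta)\ge c\,\delta^{k-1}.$$
The assertion follows from the definition of $\Phi$. □

### 5.3 The Main Theorem

**Theorem 5.3** *Assume* (A1)–(A3), *and let $\gamma_n$ be given by* (1). *There are positive constants $c,C,\varepsilon_0$, depending only on $n,D,r$, such that for $0<\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon^{-\lfloor2\gamma_n\rfloor/2}\le\rho(\varepsilon)\le\rho_{\rm OA}(\varepsilon)\le C\,\varepsilon^{-\gamma_n}\log^C(1/\varepsilon).$$

*Proof.* By convexity and comparison of consecutive values, an integer $k\ge2$ attains the minimum in (1) exactly when
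$$2k(k-1)\le d\le2k(k+1). \tag{17}$$
Such a $k$ is at most $d$, and
$$n+\tfrac32-k-\tfrac12\lceil d/k\rceil=\tfrac12\lfloor2n+3-2k-d/k\rfloor=\tfrac12\lfloor2\gamma_n\rfloor.$$
The lower bound follows from Theorems 3.1 and 5.2.

For the upper bound, consider the sum in Theorem 3.1. Since $\gamma_n>0$, Theorem 5.1 shows that the terms with $2^j\varepsilon\le\delta_0$ contribute at most $C\varepsilon^{-\gamma_n}\log^C(1/\varepsilon)$. The other terms contribute at most $C$, because $\Phi(\delta)\le\delta^{-n}\operatorname{vol}D$. □

**Corollary 5.1** *Assume* (A1)–(A3). *Suppose that $n+1=kq$ for integers $k\ge2$ and $2k-2\le q\le2k+2$. Then, as $\varepsilon\to0$, both $\rho(\varepsilon)$ and $\rho_{\rm OA}(\varepsilon)$ are of order*
$$\varepsilon^{-(n+3/2-k-q/2)},$$
*up to a power of $\log(1/\varepsilon)$.*

*Proof.* The integer $k$ satisfies (17). Hence $2\gamma_n=2n+3-2k-q$ is an integer, and the two exponents in Theorem 5.3 agree. □

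## 6 Conclusions

For Euclidean Lipschitz optimization on a polytope of dimension $n\ge3$, the optimal competitive ratio has exponent $n-\sqrt{2n}+O(1)$. The exponent is known exactly in the dimensions of Corollary 5.1. In every dimension $n\ge3$, Algorithm OA attains any power bound that some algorithm attains.

The restriction to polytopes cannot be dropped. Lemma 2.1 does not use it, and a feasible set that is a Euclidean ball is covered by that single ball. For this set the competitive ratio is therefore at least $c\,\varepsilon^{-(n-1)}$.

We have not determined the exact exponent when $2\gamma_n$ is not an integer, where a gap of less than $1/2$ remains. We also do not know whether a logarithmic factor is needed.
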